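# The Expected Value of Additional Data in Phi-Divergence Constrained Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one more observation can be counted on to lower, on average, the worst-case expected cost of a given decision over a $\phi$-divergence ambiguity set. We call the $N$th observation *valuable* if it does not raise this cost in expectation, whatever the cost vector and the finite true distribution. The answer depends on whether $\phi$ can *pop* unobserved scenarios and *suppress* observed ones. Let $\phi$ be finite on $(0,\infty)$ and twice continuously differentiable near $1$ with $\phi''(1)>0$, and let $\rho_0>0$ not be an integer multiple of $\phi(0)$. With the standard radius $\rho_0/N$, all but finitely many observations are valuable if and only if $\phi$ can both pop and suppress and $\rho_0>\phi(0)$. In the other cases the radius $\rho_0/(N-\kappa)$ restores the property, and we find the sharp threshold for $\kappa$. Radii asymptotic to $\rho_0/N$ that work from the first observation on exist exactly when $\phi$ can pop. For the Burg entropy, $\rho_0/N+2/N^2$ is such a choice. The positive results extend to lower bounds on the optimal value and to bounds on optimality gaps. They do not extend to the minimax value itself.

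*Key words:* distributionally robust optimization, phi-divergences, value of data, monotonicity in the sample size

## 1. Introduction

A data-driven ambiguous stochastic program evaluates each decision under the worst distribution in a ball around the empirical distribution. When the ball is defined by a $\phi$-divergence, statistical theory suggests the radius $\rho_0/N$ for $N$ observations (Ben-Tal et al. 2013). A decision maker who pays for more data expects the resulting guarantee to improve. An unlucky observation can make it worse, so the natural requirement is that it not deteriorate *on average*. Because the true distribution is unknown, the requirement should hold for every distribution.

Love and Bayraksan (2016) study two topics that bear on this requirement. They classify $\phi$-divergences by whether the ball can remove an observed scenario (suppressing) and whether it can add an unobserved one (popping). Separately, they give a sufficient condition for a further observation of a specified scenario to lower the optimal value. We average over the scenario that will be observed, and we show that their classification then determines the value of data.

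Without ambiguity, such monotonicity is classical. The expected optimal value of a sample average approximation is nondecreasing in $N$ (Norkin et al. 1998, Mak et al. 1999). The reason is that the empirical distribution is the average of its leave-one-out versions. Manole and Ramdas (2023) use the same identity to show that convex functionals of the empirical distribution are reverse submartingales. We borrow this averaging idea, but it does not settle our question. The worst-case cost is *concave* in the center of the ball, so for a fixed radius its expectation increases with $N$; see Levy et al. (2020) on the associated bias. The shrinking radius has to overcome this increase.

Other related results concern different settings. Lam (2019) and Duchi et al. (2021) give asymptotic theory for a fixed true distribution. Bertsimas et al. (2018) define a price of data and approximate it, and Aigner et al. (2026) value distributional information and batches of observations. Kagan and Malinovsky (2013) prove that classical confidence intervals for normal and gamma parameters shorten on average. Li (2026) shows that the growth of $\phi$ at infinity governs the sample complexity of estimating a worst-case expectation at a fixed radius. We know of no earlier distribution-free monotonicity theorem for smooth $\phi$-divergence balls with shrinking radii.

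Our contributions are as follows. In (i)–(iii), $\phi$ satisfies the smoothness conditions in the abstract, and $\rho_0$ is not an integer multiple of $\phi(0)$ unless stated otherwise.

(i) How can monotonicity be checked for all problems at once?

- For large $N$ and radii that vary regularly enough, it is equivalent to at most two scalar inequalities about a scenario that was observed once (Theorem 1).
- It is also equivalent to an inclusion: the ambiguity set lies in the Minkowski average of its leave-one-out versions. This extends the monotonicity of Mak et al. (1999) to ambiguity sets.

(ii) Does the standard radius have the property?

- For large $N$, it does exactly when $\phi$ can pop and suppress and $\rho_0>\phi(0)$ (Theorem 2).
- Integer multiples of $\phi(0)$ can be real exceptions. For the Hellinger distance, the property holds for large $N$ if and only if $\rho_0\in(1,\infty)\setminus\{2,3\}$.

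(iii) How much must the radius change otherwise?

- We find the sharp threshold for $\kappa$ in the radius $\rho_0/(N-\kappa)$ (Theorem 3). For the modified $\chi^2$-distance it is $1$, which is Bessel's correction.

(iv) What holds at every sample size?

- The standard radius works for all $N$ and all $\rho_0$ if and only if $\phi$ is linear on $[1,\infty)$.
- For smooth $\phi$, some radii asymptotic to $\rho_0/N$ work for all $N$ if and only if $\phi$ can pop. We give explicit radii for the Burg entropy (Theorem 4).

The sample-size thresholds in (i)–(iii) depend only on $\phi$ and the radii. We do not compute them.

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 treats large samples, and Section 5 treats all sample sizes. Section 6 illustrates the results, and Section 7 concludes. The main construction is in Appendix A.

## 2. $\phi$-Divergences

Throughout, $\phi:[0,\infty)\to[0,\infty]$ is closed, convex and finite on $(0,\infty)$, with $\phi(1)=0$. Put $\bar s=\lim_{t\to\infty}\phi(t)/t$. For probability vectors on the scenarios $\omega=1,\dots,n$, let
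$$I_\phi(\mathbf p,\mathbf q)=\sum_{\omega=1}^n q_\omega\,\phi(p_\omega/q_\omega),$$
with the conventions $0\,\phi(a/0)=a\bar s$ and $0\cdot\infty=0$. Following Love and Bayraksan (2016), $\phi$ *can suppress* if $\phi(0)<\infty$, and it *can pop* if $\bar s<\infty$. We write $\psi(u)=\phi(1+u)$.

**Assumption 1.** $\phi$ is twice continuously differentiable near $1$, and $\sigma:=\phi''(1)>0$.

This is the usual condition for the $\chi^2$ calibration $\rho_0=\frac\sigma2\chi^2_{n-1,1-\alpha}$. It holds for every entry of Table 1 except the last.

**Table 1.** Common $\phi$-divergences.

| Divergence | $\phi(t)$ | $\sigma$ | $\phi(0)$ | $\bar s$ |
|---|---|---|---|---|
| Kullback–Leibler | $t\log t-t+1$ | 1 | 1 | $\infty$ |
| Modified $\chi^2$ | $(t-1)^2$ | 2 | 1 | $\infty$ |
| J-divergence | $(t-1)\log t$ | 2 | $\infty$ | $\infty$ |
| Burg entropy | $-\log t+t-1$ | 1 | $\infty$ | 1 |
| $\chi^2$ | $(t-1)^2/t$ | 2 | $\infty$ | 1 |
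| Hellinger | $(\sqrt t-1)^2$ | 1/2 | 1 | 1 |
| Variation | $\lvert t-1\rvert$ | – | 1 | 1 |

We call $\rho_0>0$ *resonant* if $\rho_0=k\phi(0)$ for an integer $k\ge1$. No value is resonant when $\phi$ cannot suppress.

## 3. Ambiguous Programs with a Growing Sample

### 3.1. Formulation

Let $\xi_1,\xi_2,\dots$ be independent scenarios with distribution $\mathbf q^{\rm true}$, and let $\mathbf q^N$ be the empirical distribution of the first $N$. Given radii $\rho_N>0$, write $r_N=N\rho_N$ and
$$\mathcal P_N=\{\mathbf p: I_\phi(\mathbf p,\mathbf q^N)\le\rho_N\},\qquad U_N(\mathbf h)=\max_{\mathbf p\in\mathcal P_N}\sum_\omega p_\omega h_\omega .$$
The *standard radius* is $r_N\equiv\rho_0$. In a two-stage program, $\mathbf h$ is the vector of scenario costs of a fixed first-stage decision.

**Definition 1.** For $N\ge2$, the $N$th observation is *valuable* if $\mathbb E\,U_N(\mathbf h)\le\mathbb E\,U_{N-1}(\mathbf h)$ for every $n$, every $\mathbf q^{\rm true}$ and every $\mathbf h\in\mathbb R^n$.

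Let $\mathcal P_N^{-i}$ be the ball of radius $\rho_{N-1}$ around the empirical distribution of $(\xi_j)_{j\le N,\,j\ne i}$. All our positive results establish the *leave-one-out inclusion*
$$\mathcal P_N\subseteq\frac1N\big(\mathcal P_N^{-1}+\dots+\mathcal P_N^{-N}\big)\quad\text{for every $n$ and every sample.}\tag{1}$$

### 3.2. Basic Properties

**Proposition 1.** *If (1) holds, then every continuous convex function $F$ on the probability simplex satisfies*
$$\max_{\mathcal P_N}F\le\frac1N\sum_{i=1}^N\max_{\mathcal P_N^{-i}}F,\qquad \mathbb E\max_{\mathcal P_N}F\le\mathbb E\max_{\mathcal P_{N-1}}F .$$
*In particular, the $N$th observation is valuable.*

*Proof of Proposition 1.* Write a maximizer over $\mathcal P_N$ as an average of points of the sets $\mathcal P_N^{-i}$, and use convexity. Each $\mathcal P_N^{-i}$ has the same distribution as $\mathcal P_{N-1}$. □

Consider a two-stage program with a nonempty compact first-stage set $X$ and continuous second-stage costs $h_\omega(\mathbf x)$. Put
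$$f(\mathbf x,\mathbf p)=\mathbf c\mathbf x+\sum_\omega p_\omega h_\omega(\mathbf x),\qquad z(\mathbf p)=\min_{\mathbf x\in X}f(\mathbf x,\mathbf p).$$
The function $z$ is concave. Fix a candidate solution $\hat{\mathbf x}$. Under (1), each of the following bounds weakly improves in expectation:

- the upper bound $\max_{\mathcal P_N}f(\hat{\mathbf x},\cdot)$ on the cost of $\hat{\mathbf x}$;
- the lower bound $\min_{\mathcal P_N}z$ on the true optimal value;
- the bound $\max_{\mathcal P_N}[f(\hat{\mathbf x},\cdot)-z]$ on the optimality gap.

Bounds of this kind are used by Lam and Zhou (2017). When the ambiguity sets reduce to their centers, the second statement is the theorem of Mak et al. (1999).

To prove (1), we attach weights to individual observations. A *configuration of size $N$* is a pair $(\mathbf u,m)\in[-1,\infty)^N\times[0,\infty)$ with $\sum_ju_j+m=0$. Observation $j$ has weight $1+u_j$, and $m$ is the popped weight. The *divergence* of the configuration is
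$$C=\sum_j\psi(u_j)+\bar s\,m .$$
If $\phi$ cannot pop, a finite divergence forces $m=0$. Let $\mathbf e_\omega$ denote the point mass at $\omega$.

**Lemma 1.** *We have $\mathbf p\in\mathcal P_N$ if and only if $N\mathbf p=\sum_j(1+u_j)\mathbf e_{\xi_j}+m\boldsymbol\nu$ for a probability vector $\boldsymbol\nu$ and a configuration with $C\le r_N$.*

*Proof of Lemma 1.* Given $\mathbf p$, set $1+u_j=p_{\xi_j}/q^N_{\xi_j}$, and let $m/N$ be the mass of $\mathbf p$ on unobserved scenarios. Then $C=NI_\phi(\mathbf p,\mathbf q^N)$. Conversely, the function $(a,b)\mapsto b\,\phi(a/b)$ is convex and positively homogeneous, hence subadditive. Applying this to each scenario gives $NI_\phi(\mathbf p,\mathbf q^N)\le C$ for any such representation. □

A *splitting* of $(\mathbf u,m)$ consists of $N$ configurations $((y_{ij})_{j\ne i},m_i)$ of size $N-1$, called its *rows*, such that
$$\sum_{i\ne j}y_{ij}\le(N-1)u_j\quad\text{for every }j.\tag{2}$$
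We write $C_i$ for the divergence of row $i$.

**Lemma 2.** *If every configuration of size $N$ with $C\le r_N$ has a splitting with $\max_iC_i\le r_{N-1}$, then (1) holds.*

*Proof of Lemma 2.* Represent $\mathbf p\in\mathcal P_N$ as in Lemma 1, and take such a splitting. By (2), the vector
$$N(N-1)\mathbf p-\sum_i\sum_{j\ne i}(1+y_{ij})\mathbf e_{\xi_j}$$
is nonnegative. Its total mass is $\sum_im_i$, so it equals $(\sum_im_i)\boldsymbol\nu'$ for a probability vector $\boldsymbol\nu'$. The vector $\frac1{N-1}\big[\sum_{j\ne i}(1+y_{ij})\mathbf e_{\xi_j}+m_i\boldsymbol\nu'\big]$ lies in $\mathcal P_N^{-i}$ by Lemma 1. These $N$ vectors have average $\mathbf p$. □

### 3.3. The Minimax Value

Let $z_N=\min_{\mathbf x\in X}\max_{\mathbf p\in\mathcal P_N}f(\mathbf x,\mathbf p)$, with a minimizer $\mathbf x_N$ chosen as a function of $\mathbf q^N$. The next result explains why Definition 1 fixes the decision.

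**Proposition 2.** (a) *If (1) holds, then*
$$\mathbb Ez_N\le\mathbb Ez_{N-1}+\mathbb E\Big[\max_{\mathcal P_{N-1}}f(\mathbf x_N,\cdot)-z_{N-1}\Big].$$

(b) *There is a two-scenario linear program for which $\mathbb Ez_N>\mathbb Ez_{N-1}$ for infinitely many $N$, whenever $\phi(1/2)>0$ and $\rho_N\to0$.*

*Proof of Proposition 2.* For (a), apply the first inequality of Proposition 1 to $f(\mathbf x_N,\cdot)$. Then take expectations, using that $\mathbf x_N$ is symmetric in the observations.

For (b), let $X=[0,1]$, $\mathbf c=0$, $h_1(x)=(1+x)/2$, $h_2(x)=(1-x)/2$ and $\mathbf q^{\rm true}=(\frac12,\frac12)$. Then $z_N=\min\{\frac12,\max_{\mathcal P_N}p_1\}\ge\min\{\frac12,q_1^N\}$, so $\mathbb Ez_N\to\frac12$. Once $\rho_N<\phi(1/2)$, we have $z_N<\frac12$ whenever scenario 1 is unobserved. Hence $\mathbb Ez_N<\frac12$ for all large $N$, and the sequence must increase infinitely often. □

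The bracket in (a) vanishes when $\mathbf x_N$ is also optimal for the first $N-1$ observations. Under (1), therefore, only changes in the decision can raise the expected minimax value.

## 4. Expected Value of Additional Data

Assumption 1 is in force throughout this section, and $r_N\to\rho_0\in(0,\infty)$.

### 4.1. Two Tests with a Rare Scenario

Suppose there are two scenarios and the first has been observed exactly once. Then $p_1=t/N$ is feasible if and only if
$$g_N(t):=\phi(t)+(N-1)\,\phi\Big(\frac{N-t}{N-1}\Big)\le r_N .$$
The feasible $t\in[0,N]$ form an interval $[\underline t_N,\overline t_N]$ containing $1$. Its endpoints converge to the endpoints $\underline t<1<\overline t$ of the interval $\{t\ge0:\phi(t)\le\rho_0\}$. Consider the condition
$$\underline t_{N-1}\le\underline t_N\quad\text{and, if $\phi$ cannot pop,}\quad\overline t_N\le\overline t_{N-1}.\tag{3}$$

**Lemma 3.** *If $N\ge3$ and the $N$th observation is valuable, then (3) holds.*

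*Proof of Lemma 3.* Let $\mathbf q^{\rm true}=(\varepsilon,1-\varepsilon)$ with $\varepsilon\to0$. Scenario 1 is observed once with probability $N\varepsilon+O(\varepsilon^2)$, and more often with probability $O(\varepsilon^2)$. For $\mathbf h=(0,1)$ this gives $\mathbb EU_N=1-\varepsilon\underline t_N+O(\varepsilon^2)$. If $\phi$ cannot pop, $\mathbf h=(1,0)$ gives $\mathbb EU_N=\varepsilon\overline t_N+O(\varepsilon^2)$. Compare with the same expansions for $N-1$. □

Our main result is that these two tests are also sufficient.

**Theorem 1.** *Suppose Assumption 1 holds, $r_N\to\rho_0>0$, $N(r_N-r_{N-1})\to0$, and $\rho_0$ is not resonant. There is an $N_0$, depending only on $\phi$ and the radii, such that the following are equivalent for each $N\ge N_0$:*

(i) *the $N$th observation is valuable;*

(ii) *the inclusion (1) holds;*

(iii) *condition (3) holds.*

The proof rests on a dichotomy. A configuration can be split with room to spare unless its divergence is concentrated on one observation or on a few nearly suppressed ones.

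To state it, let $B$ be a set of $k$ indices and put $M=N-k$. Define
$$a=-\frac1M\sum_{j\in B}u_j,\qquad u_j'=u_j+\frac{k-1}M(1+u_j)\ \ (j\in B),\qquad a'=-\frac1{M-1}\sum_{j\in B}u_j',$$
$$H=\sum_{j\in B}\psi(u_j)+M\psi(a),\qquad H'=\sum_{j\in B}\psi(u'_j)+(M-1)\psi(a').\tag{4}$$

**Proposition 3.** *For each $N$ in an infinite set, let $(\mathbf u,m)$ be a configuration of size $N$ with $C\le r_N$. Along a subsequence, one of the following holds.*

(a) *For some $c>0$, there are splittings with $\max_iC_i\le r_N-c/N$.*

(b) *There are sets $B$ of a fixed size $k$ such that $H\le C$, and there are splittings with $\max_iC_i\le C+H'-H$. Moreover, either*

- (b1) *$k=1$, and $u_j\to u^*$ for $j\in B$, where $\psi(u^*)=\rho_0$, and $u^*<0$ if $\phi$ can pop; or*
- (b2) *$k\ge2$, $\rho_0=k\phi(0)$, and $u_j\to-1$ for all $j\in B$.*

The proof is in Appendix A.

We also need an elementary estimate. The derivative of $x\mapsto x\psi(D/x)$ is $\psi(v)-v\psi'(v)$ at $v=D/x$, which equals $-(\sigma/2+o(1))v^2$ as $v\to0$. Hence, for fixed $k$ and uniformly for bounded $D$,
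$$(M-1)\psi\Big(\frac D{M-1}\Big)-M\psi\Big(\frac DM\Big)=\frac{\sigma D^2/2+o(1)}{N^2}.\tag{5}$$

Put $\Delta_N(t)=g_{N-1}(t)-g_N(t)$. This is the left side of (5) with $k=1$ and $D=1-t$. Its derivative in $D$ is $\psi'(\frac D{N-2})-\psi'(\frac D{N-1})$, which has the sign of $D$. So for bounded $t$ and large $N$, $\Delta_N(t)$ increases as $t$ moves away from $1$ in either direction.

Let $N$ be large. Then $g_N(\overline t_N)=r_N$. Also $g_N(\underline t_N)=r_N$ whenever $\underline t_N>0$. At an endpoint $t$ with $g_N(t)=r_N$, the corresponding inequality in (3) says that $g_{N-1}(t)\le r_{N-1}$, that is,
$$\Delta_N(t)\le r_{N-1}-r_N.\tag{6}$$

*Proof of Theorem 1.* Proposition 1 gives (ii)⇒(i), and Lemma 3 gives (i)⇒(iii). Suppose that (iii) holds and (ii) fails for infinitely many $N$. By Lemma 2, for these $N$ there are configurations with $C\le r_N$ that have no splitting with $\max_iC_i\le r_{N-1}$. Apply Proposition 3 to them.

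Case (a) is impossible because $r_N-c/N\le r_{N-1}$ for large $N$. Case (b2) is impossible because $\rho_0$ is not resonant.

In case (b1), let $t=1+u_j$ for the single index $j\in B$. Then $g_N(t)=H\le r_N$, so $t\in[\underline t_N,\overline t_N]$. Also $H'-H=\Delta_N(t)$.

If $u^*<0$, then $\rho_0\le\phi(0)$, and the inequality is strict by nonresonance. So $\underline t_N>0$ for large $N$, and (6) gives
$$\Delta_N(t)\le\Delta_N(\underline t_N)\le r_{N-1}-r_N .$$
If $u^*>0$, then $\phi$ cannot pop, and the same argument applies with $\overline t_N$. In both cases $\max_iC_i\le C+\Delta_N(t)\le r_{N-1}$, a contradiction. □

### 4.2. The Standard Radius

When $\phi$ can suppress, put $\chi(t)=\phi(0)-\phi(t)$, and let $\chi'$ be its right derivative. Define the *suppression index*
$$\beta=\lim_{t\searrow0}\frac{t\chi'(t)}{\chi(t)}$$
when the limit exists. It equals $1$ if $\phi'(0+)$ is finite, which is the one-at-a-time subclass of Love and Bayraksan (2016). It equals $1/2$ for the Hellinger distance.

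**Theorem 2.** *Suppose Assumption 1 holds and $\rho_N=\rho_0/N$.*

(i) *If $\phi$ cannot pop, or if $\rho_0\le\phi(0)$, then only finitely many observations are valuable. This covers every $\phi$ that cannot suppress.*

(ii) *If $\phi$ can pop and $\rho_0>\phi(0)$ is not resonant, then (1) holds for all large $N$.*

(iii) *Suppose $\phi$ can pop, $\rho_0=k\phi(0)$ with an integer $k\ge2$, and $\beta$ exists. If $\beta(k-1)>1$, then (1) holds for all large $N$. If $\beta(k-1)<1$, then only finitely many observations are valuable.*

*Proof of Theorem 2.* (i) The right side of (6) is zero. By (5), the left side is positive at both endpoints for large $N$. If $\phi$ cannot pop, the second inequality in (3) therefore fails. If $\rho_0\le\phi(0)$, then $g_N(0)>\rho_0$, so $\underline t_N>0$ and the first inequality fails. Now apply Lemma 3.

(ii) Since $g_N(0)\to\phi(0)<\rho_0$, we have $\underline t_N=0$ for all large $N$. So (3) holds, and Theorem 1 applies.

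(iii) See Appendix B. □

**Corollary 1.** *For the Hellinger distance with $\rho_N=\rho_0/N$, all but finitely many observations are valuable if $\rho_0\in(1,\infty)\setminus\{2,3\}$. For every other $\rho_0>0$, only finitely many are valuable.*

Theorem 2 covers every value except $\rho_0=3$, which is settled in Appendix B.

### 4.3. A Corrected Radius

Define
$$\kappa^*=\frac{\sigma}{2\rho_0}\max\big\{(1-\underline t)^2,\ (\overline t-1)^2\big\}.$$
Here the first entry is included only if $\rho_0<\phi(0)$, and the second only if $\phi$ cannot pop. If neither is included, set $\kappa^*=-\infty$.

**Theorem 3.** *Suppose Assumption 1 holds and $\rho_N=\rho_0/(N-\kappa)$ for large $N$.*

(i) *Let $\rho_0$ be nonresonant. If $\kappa>\kappa^*$, then (1) holds for all large $N$. If $\kappa<\kappa^*$, then only finitely many observations are valuable.*

(ii) *For every $\rho_0>0$, resonant or not, there is a $\kappa$ such that (1) holds for all large $N$.*

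*Proof of Theorem 3.* Here $r_{N-1}-r_N=(\kappa\rho_0+o(1))/N^2$.

(i) If $\rho_0>\phi(0)$, the first inequality in (3) holds for large $N$ because both sides vanish. Each remaining inequality in (3) is equivalent to (6). By (5), it reads
$$\sigma(t-1)^2/2+o(1)\le\kappa\rho_0,$$
with $t=\underline t$ or $t=\overline t$. Theorem 1 finishes the proof.

(ii) In case (b2) of Proposition 3, we have $\psi(u_j')\le\psi(u_j)$ and $0\le a'\le Ma/(M-1)$ for large $N$. So in both (b1) and (b2), (5) gives $H'-H\le(\sigma D^2/2+o(1))/N^2$, where $D=\max\{1,\overline t-1,\rho_0/\phi(0)\}$. Put $K_0=\sigma D^2/2+1$. Arguing by contradiction as in Theorem 1, we find that for all large $N$,
$$\text{every configuration with $C\le r_N$ has a splitting with }\max_iC_i\le r_N+K_0/N^2.\tag{7}$$
By Lemma 2, any $\kappa>K_0/\rho_0$ suffices. □

**Remark 1.** The failures in Theorem 2 are small. Statement (7) holds for any sequence $r_N\to\rho_0$, including the standard one. The excess of the worst-case cost over the empirical mean is a concave function of the radius and vanishes at zero. Let $\mu$ be the true mean of $\mathbf h$. For the standard radius and all large $N$, (7) therefore gives
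$$\mathbb EU_N(\mathbf h)-\mu\le\Big(1+\frac{K_0}{\rho_0N^2}\Big)\big(\mathbb EU_{N-1}(\mathbf h)-\mu\big)$$
for every $n$, $\mathbf q^{\rm true}$ and $\mathbf h$.

## 5. Results for Every Sample Size

### 5.1. The Role of Popping

If $\phi$ can pop, every configuration with finite divergence has the simple splitting
$$y_{ij}=\min\{u_j,0\},\qquad m_i=-\sum_{j\ne i}y_{ij}\le N-1.\tag{8}$$

**Corollary 2.** *Suppose Assumption 1 holds, and let $\rho_0>0$. Positive radii with $N\rho_N\to\rho_0$ that make every observation $N\ge2$ valuable exist if and only if $\phi$ can pop.*

*Proof of Corollary 2.* Suppose $\phi$ can pop. Use the radii of Theorem 3(ii) for large $N$. The splitting (8) has $C_i\le C+\bar s(N-1)$. So we can define the finitely many remaining radii backward by $r_{N-1}=r_N+\bar s(N-1)$.

Suppose $\phi$ cannot pop. Then $\mathcal P_1=\{\mathbf e_{\xi_1}\}$. For $\mathbf h=(1,0)$ and $\mathbf q^{\rm true}=(\frac12,\frac12)$, we get $\mathbb EU_1=\frac12<\mathbb EU_2$. □

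The next result does not use Assumption 1. It covers the variation distance.

**Proposition 4.** *The standard radius makes every observation $N\ge2$ valuable for every $\rho_0>0$ if and only if $\phi$ is linear on $[1,\infty)$.*

*Proof of Proposition 4.* Suppose $\psi(u)=\bar su$ for $u\ge0$. In (8) we have $m_i\le m+\sum_j\max\{u_j,0\}$. Hence $C_i\le C$, and Lemma 2 applies.

Conversely, let $\underline t_1$ be the least $t\in[0,1]$ with $\phi(t)+\bar s(1-t)\le\rho_0$. The argument of Lemma 3, applied with $N=2$, gives $\underline t_1\le\underline t_2$. For every $\rho_0>\phi(\frac12)+\phi(\frac32)$ we have $\underline t_2\le\frac12$, and hence $\phi(\frac12)+\bar s/2\le\rho_0$. It follows that $\psi(\frac12)\ge\bar s/2$. The ratio $\psi(u)/u$ is nondecreasing with limit $\bar s$, so it equals $\bar s$ for $u\ge\frac12$. Convexity then gives $\psi(u)=\bar su$ for all $u\ge0$. □

### 5.2. The Burg Entropy

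The Burg entropy yields the likelihood robust optimization of Wang et al. (2016). For this divergence we can give explicit radii.

**Theorem 4.** *For the Burg entropy and any $N\ge2$, the inclusion (1) holds whenever*
$$r_{N-1}\ge r_N+\frac1{(N-1)^2}.$$
*In particular, $\rho_N=\rho_0/N+2/N^2$ makes every observation $N\ge2$ valuable, for every $\rho_0>0$.*

*Proof of Theorem 4.* Put $\ell=N-1$ and $t_j=1+u_j$. A configuration with finite divergence has $t_j>0$, $\sum_jt_j\le N$ and $C=-\sum_j\log t_j$. Define
$$A_j=\frac1\ell\sum_{i\ne j}t_i^{1/\ell},\qquad w_j=\frac{t_j}{\max\{1,A_j\}},\qquad 1+y_{ij}=w_i^{1/\ell}w_j .$$

We first check that this gives a splitting. Let $W=\sum_jw_j\le N$. The arithmetic–geometric mean inequality gives $w_i\big((W-w_i)/\ell\big)^\ell\le(W/N)^N\le1$. Thus $\sum_{j\ne i}(1+y_{ij})\le\ell$, and $m_i=-\sum_{j\ne i}y_{ij}$ is nonnegative. Also $\sum_{i\ne j}(1+y_{ij})\le\ell A_jw_j\le\ell t_j$, which is (2).

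Every row satisfies $\prod_{j\ne i}(1+y_{ij})=\prod_jw_j$. With $J=\{j:A_j>1\}$, this gives
$$C_i=C+\sum_{j\in J}\log A_j\le C+\sum_{j\in J}(A_j-1).$$
By Lemma 2, it remains to bound the last sum by $1/\ell^2$.

If $\ell=1$, then $A_1+A_2\le2$, and the bound is clear. If $\ell\ge2$, put $d_j=1-\sqrt{t_j}$ and $V=\sum_jd_j^2$. The inequality $\sum_jt_j\le N$ says that $V\le2\sum_jd_j$. Concavity gives $t_i^{1/\ell}=(1-d_i)^{2/\ell}\le1-2d_i/\ell$. Therefore $A_j-1\le(2d_j-V)/\ell^2$, and the Cauchy–Schwarz inequality yields
$$\sum_{j\in J}(A_j-1)\le\frac{2\sqrt{|J|V}-|J|V}{\ell^2}\le\frac1{\ell^2}.$$

Finally, $r_N=\rho_0+2/N$ satisfies $r_{N-1}-r_N=2/(N(N-1))\ge1/(N-1)^2$. □

The numerator $1$ in Theorem 4 is within a factor of two of the best one valid for all radii. Indeed, Lemma 3, (5) and (6) require $r_{N-1}-r_N\ge((1-\underline t)^2/2+o(1))/N^2$, and $\underline t\to0$ as $\rho_0\to\infty$.

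## 6. Illustration and Modeling Considerations

A small example shows the effect. Take the Burg entropy with the standard radius and $\rho_0=\log(25/9)$. Let the cost be $0$ with probability $1/4$ and $1$ otherwise. When the cheap scenario has been observed, its least feasible probability is $9/25$ for $N=1$. For $N=2$, it is $1/10$ after one occurrence and $3/5$ after two. Hence $\mathbb EU_1=0.91$ and $\mathbb EU_2=0.925$. The second observation makes the guarantee worse on average.

Table 2 lists $\kappa^*$ for nonresonant $\rho_0$. Its last column uses the 95% calibration with six scenarios, $\rho_0=11.07\,\sigma/2$, as in the experiments of Love and Bayraksan (2016).

**Table 2.** The threshold $\kappa^*$ for the radius $\rho_0/(N-\kappa)$.

| Divergence | Pops | Suppresses | $\kappa^*$ | Six scenarios |
|---|---|---|---|---|
| J-divergence | no | no | $(\overline t-1)/\log\overline t$ | 3.02 |
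| Kullback–Leibler | no | yes | $(\overline t-1)^2/(2\rho_0)$ | 2.15 |
| Modified $\chi^2$ | no | yes | $1$ | 1 |
| Burg entropy | yes | no | $(1-\underline t)^2/(2\rho_0)$ | 0.09 |
| $\chi^2$ | yes | no | $\underline t$ | 0.08 |
| Hellinger | yes | yes | $(1-\sqrt{\rho_0}/2)^2$ if $\rho_0<1$; $-\infty$ if $\rho_0>1$ | no correction needed |

For the modified $\chi^2$-distance, $g_N(t)=(t-1)^2N/(N-1)$. With $\kappa=1$, the endpoints $\underline t_N$ and $\overline t_N$ are eventually constant. By Theorem 1, the threshold value itself then works for noninteger $\rho_0$. When no nonnegativity constraint binds, this choice replaces the empirical variance in $U_N$ by the unbiased sample variance.

For the Hellinger distance, the calibration gives $\rho_0=\chi^2_{d,1-\alpha}/4$ with $d$ degrees of freedom. At the 95% level, Corollary 1 gives eventual monotonicity for every $d\ge2$. The property narrowly fails for $d=1$, where $\rho_0\approx0.96$.

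These results add a criterion for choosing $\phi$. A modeler who keeps the standard radius and wants eventual monotonicity needs a smooth divergence to both pop and suppress. A modeler who wants monotonicity from the first observation needs popping. The corrections change the radius by $O(N^{-2})$, so they preserve its first-order statistical calibration.

## 7. Summary and Future Work

We characterized when additional data cannot raise the expected worst-case cost of a fixed decision, uniformly over problems and finite distributions. For smooth $\phi$, nonresonant $\rho_0$ and large $N$, two tests with a rare scenario decide the question. The classification by suppressing and popping then determines whether the standard radius needs a correction, and the tests give the sharp size of that correction.

Several questions remain open. We have no explicit value for $N_0$ in Theorem 1, and we do not know whether (3) is sufficient at every $N\ge3$ for the Burg entropy. The boundary cases $\kappa=\kappa^*$ and $\beta(k-1)=1$ were settled only in examples. It would also be useful to find classes of programs whose expected minimax value is monotone.

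## Appendix A: Proof of Proposition 3

All statements are for large $N$ in the given set. The letters $c$ and $K$ denote positive constants that do not depend on $N$, $i$ or $j$ and may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $i$ and $j$.

Fix $\eta\in(0,\frac14)$ with $\sigma/2\le\psi''\le2\sigma$ on $[-2\eta,2\eta]$. Put
$$\psi_j=\psi(u_j),\qquad\Psi=\sum_j\psi_j,\qquad S=\{j:|u_j|\le\eta\}.$$
Convexity gives $\psi(u)\ge c|u|$ for $|u|\ge\eta$, and $\bar s>0$. Since $C\le K$, it follows that
$$|u_j|\le K,\qquad m\le K,\qquad N-|S|\le K,\qquad cu_j^2\le\psi_j\le Ku_j^2 .$$
In particular, $\sum_ju_j^2\le K$. Moreover, the sum of $u_j$ over any set that omits $O(1)$ indices is $O(1)$.

**Step 1: Repairing row sums.** Suppose that $y_{ij}\ge-1$ and $m_i\ge0$ satisfy (2). Put $R_i=\sum_{j\ne i}y_{ij}+m_i$, and assume
$$\sum_iR_i=0,\qquad|R_i|\le K\Big(|u_i|+\frac1N\Big),\qquad|y_{ij}|\le\tfrac32|u_j|\ \ (j\in S),\qquad\Big|\sum_{j\in S\setminus\{i\}}y_{ij}\Big|\le K.\tag{9}$$
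We claim that the array can be turned into a splitting while raising $C_i=\sum_{j\ne i}\psi(y_{ij})+\bar sm_i$ by at most $o(1)(\psi_i+1/N)$.

Let $s_i=|S|$ for $i\notin S$, and $s_i=|S|-1-\frac1{N-1}$ for $i\in S$. Put $b_i=(R_i-b)/s_i$, where $b$ is chosen so that $\sum_ib_i=0$. Since $\sum_iR_i=0$ and $s_i$ is constant on $S$, we have $\sum_iR_i/s_i=O(N^{-2})$. Hence $b=O(N^{-2})$, and
$$|b_i|\le\frac KN\Big(|u_i|+\frac1N\Big).$$

For $j\in S$ and $i\ne j$, add $w_{ij}=-b_i-b_j/(N-1)$ to $y_{ij}$. Every column of $w$ sums to zero, so (2) is preserved. Row $i$ of $w$ sums to $-R_i+b-b'$, where $b'=\sum_{j\in S}b_j/(N-1)$. Summing over $i$ shows that $b=b'$. So each corrected row is a configuration.

The modified entries lie in $[-2\eta,2\eta]$. By Taylor's theorem, $C_i$ rises by at most
$$|b_i|\,\Big|\sum_j\psi'(y_{ij})\Big|+\frac1{N-1}\sum_j|b_j\psi'(y_{ij})|+\sigma\sum_jw_{ij}^2,$$
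with sums over $j\in S\setminus\{i\}$. The second term is $O(N^{-2})$, and the third is $O(u_i^2/N+N^{-3})$.

For the first term, fix $\varepsilon>0$. On $[-2\eta,2\eta]$ we have $|\psi'(y)-\sigma y|\le\varepsilon|y|+K_\varepsilon y^2$ for some constant $K_\varepsilon$. With (9) and the Cauchy–Schwarz inequality, this gives $\sum_j\psi'(y_{ij})=o(\sqrt N)$. So the first term is at most $o(1)(|u_i|+1/N)/\sqrt N$, and hence at most $o(1)(u_i^2+1/N)$. This proves the claim.

**Step 2: Two constructions that give (a).** Deleting observation $i$ frees the divergence $\psi_i$ in row $i$. Both constructions pass part of this saving to the other rows.

*First construction.* Fix $\zeta\in(0,\eta)$, and put
$$J=\{j:u_j\ge-1+\zeta\},\qquad V_\zeta=\sum_{j\in J}\psi_j(\Psi-\psi_j).$$
Note that $S\subseteq J$. For a small constant $\gamma>0$, set $m_i=m(N-1)/N$ and
$$y_{ij}=u_j\Big(1+\gamma\psi_i-\gamma\,\frac{\Psi-\psi_j}{N-1}\Big)\quad(j\in J),\qquad y_{ij}=u_j\quad(j\notin J).$$
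We take $\gamma$ so small that the factor in parentheses lies within $\zeta/2$ of $1$. Then (2) holds with equality, so $\sum_iR_i=0$. The other conditions in (9) follow from $\sum_{j\in J\setminus\{i\}}u_j=O(1)$, the same bound for $S$, and $\sum_j|u_j|\psi_j=O(1)$.

On compact subsets of $(-1,\infty)$, the one-sided derivatives of $\psi$ satisfy $|\psi'(v)|\le K|v|$. So for $j\in J$, the map $\lambda\mapsto\psi(\lambda u_j)$ is $L\psi_j$-Lipschitz on $[0,1+\zeta/2]$, with $L$ independent of $\gamma$, $j$ and $N$. Also $\psi(\lambda u_j)\le\lambda\psi_j$ for $\lambda\in[0,1]$. Hence
$$\psi(y_{ij})\le\psi_j-\gamma\,\frac{\psi_j(\Psi-\psi_j)}{N-1}+L\gamma\psi_i\psi_j\qquad(j\in J).$$
Summing over $j\ne i$ and taking $\gamma$ small enough gives
$$C_i\le C-\frac{\psi_i}2-\frac{\bar sm+\gamma V_\zeta}N .$$
By Step 1, (a) holds if any of $r_N-C$, $m$ and $V_\zeta$ stays above a positive constant along a subsequence.

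*Second construction.* Suppose $\phi$ can pop and, after relabeling, $u_1\ge c$ along a subsequence. Put
$$y_{i1}=u_1\Big(1-\frac\gamma{N-1}\Big),\qquad y_{ij}=u_j\quad(j\ne1).$$
Let $m_i=m(N-1)/N$ for $i\ne1$, and $m_1=m(N-1)/N+\gamma u_1$. Then (2) and (9) hold. For small $\gamma$,
$$C_1\le C-\psi_1+\bar s\gamma u_1\le C-\frac{\psi_1}2,\qquad C_i\le C-\psi_i-\frac{\gamma\psi_1}{N-1}\quad(i\ne1).$$
Since $\psi_1$ is bounded away from zero, Step 1 again gives (a).

**Step 3: The remaining configurations.** We may now assume that $C\to\rho_0$, $m\to0$, and $V_\zeta\to0$ for every $\zeta$. If $\phi$ can pop, we may also assume that $\limsup_N\max_ju_j\le0$. In particular, $\Psi\to\rho_0$. Pass to a subsequence along which $\max_j\psi_j$ converges.

Suppose the limit is $\rho_0$. Let $B$ consist of a maximizing index. A further subsequence satisfies (b1).

Suppose the limit is smaller. Then $\Psi-\psi_j\ge c$ for all $j$. So for every $\zeta$, the sum of $\psi_j$ over the indices with $u_j\ge-1+\zeta$ tends to zero. Let $B=\{j:u_j<-\frac12\}$. Its size is bounded, and we may take it to be a constant $k$. Since $\psi_j\ge\psi(-\frac12)>0$ on $B$, we must have $u_j\to-1$ there. It follows that $\rho_0=k\phi(0)$ and $k\ge2$, which is (b2).

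In both cases, $\sum_{j\notin B}\psi_j\to0$.

**Step 4: A splitting for these configurations.** Let $A$ be the complement of $B$, so that $|A|=M$. Use the notation (4). For $j\in A$, put $d_j=u_j-a$, so that $\sum_{j\in A}d_j=-m$. Define
$$\psi_a(v)=\psi(a+v)-\psi(a),\qquad Z=\sum_{j\in A}\psi_a(d_j)+\bar sm,\qquad\delta=\Big(\sum_{j\in A}d_j^2\Big)^{1/2}+m .$$
Then $C=H+Z$. Since $a=O(1/N)$, we have $\delta\to0$. Strong convexity near zero gives
$$Z\ge\frac\sigma4\sum_{j\in A}d_j^2+(\bar s-\psi'(a))\,m\ge c\,\delta^2.\tag{10}$$
In particular, $H\le C$.

For a small constant $\gamma\in(0,\eta)$, let
$$\theta=\max\Big\{0,\,1-\frac\gamma{N\delta}\Big\},\qquad\Lambda=\frac1k\Big(N-1-\theta(M-1)+\frac\theta{M-1}\Big),$$
with $\theta=0$ if $\delta=0$. Because $\delta\to0$, we have $\theta\le(M-1)/M$. Also $0\le\Lambda\le N(1-\theta)+2$, so $\Lambda\delta\le\gamma+o(1)$.

Define the rows as follows.

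- For $i\in A$, set $m_i=\theta m$ and
$$y_{ij}=u_j'\quad(j\in B),\qquad y_{ij}=a'+v_{ij}\quad(j\in A\setminus\{i\}),\qquad v_{ij}=\theta\Big(d_j+\frac{d_i}{M-1}\Big).$$
- For $i\in B$, set $m_i=m(N-1-\theta M)/k$ and
$$y_{ij}=-1\quad(j\in B\setminus\{i\}),\qquad y_{ij}=\frac{k-1}M+\Lambda d_j+\frac{\theta m}{k(M-1)}\quad(j\in A).$$

For $i\in B$, we have $m_i=\Lambda m-\theta mM/(k(M-1))$, and $0\le m_i\le\Lambda m$. Using this identity and $\sum_{j\in A}d_j=-m$, every row satisfies $\sum_{j\ne i}y_{ij}+m_i=0$.

A column $j\in B$ sums to $Mu_j'-(k-1)=(N-1)u_j$. A column $j\in A$ sums to
$$(M-1)a'+\frac{k(k-1)}M+\Big(\theta(M-1)-\frac\theta{M-1}+k\Lambda\Big)d_j=(N-1)(a+d_j)=(N-1)u_j .$$
All entries in the columns indexed by $A$ lie in $[-2\eta,2\eta]$. So the rows form a splitting.

*Rows $i\in B$.* The entries in the columns indexed by $A$ have Euclidean norm at most $\gamma+o(1)$. Hence
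$$C_i\le\frac{k-1}k\rho_0+\sigma\gamma^2+\bar s\gamma+o(1),$$
where the term $\bar s\gamma$ is absent if $\phi$ cannot pop. Choose $\gamma$ so that the limit of this bound is less than $\rho_0$. Since $C+H'-H\to\rho_0$, these rows satisfy $C_i\le C+H'-H$.

*Rows $i\in A$.* The function $\psi_a$ is convex and vanishes at zero, and $\theta+\theta/(M-1)\le1$. Therefore
$$\sum_{j\in A\setminus\{i\}}\psi_a(v_{ij})\le\sum_{j\in A\setminus\{i\}}\Big(\theta\psi_a(d_j)+\frac{\theta\,\psi_a(d_i)}{M-1}\Big)=\theta\sum_{j\in A}\psi_a(d_j).$$
Next, $|a'-a|=O(N^{-2})$ and $|\psi_{a'}(v_{ij})-\psi_a(v_{ij})|\le2\sigma|a'-a||v_{ij}|$. Also $\sum_j|v_{ij}|\le\theta\sqrt N\,\delta$. It follows that
$$C_i=H'+\sum_{j\in A\setminus\{i\}}\psi_{a'}(v_{ij})+\bar s\theta m\le H'+\theta Z+K\theta N^{-3/2}\delta .$$
If $\theta=0$, the right side is at most $H'+Z$. If $\theta>0$, then (10) gives $(1-\theta)Z\ge c\gamma\delta/N$, which exceeds the last term. In both cases $C_i\le H'+Z=C+H'-H$. □

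## Appendix B: Resonant Radii

*Proof of Theorem 2(iii).* Here $r_N=\rho_0=k\phi(0)$. Consider configurations in which $t_j=1+u_j\to0$ on a set $B$ of size $k$. Put $x=(k-1)/M$, so that $1+u_j'=(1+x)t_j$.

The function $\chi$ is concave, increasing near zero, and satisfies $\chi(0)=0$. For small $t>0$,
$$xt\,\chi'((1+x)t)\le\chi((1+x)t)-\chi(t)\le xt\,\chi'(t),\qquad\chi(t)\le\chi((1+x)t)\le(1+x)\chi(t).$$
Hence $\chi((1+x)t_j)-\chi(t_j)=(\beta+o(1))\,x\,\chi(t_j)$. Also $Ma\to k$ and $(M-1)a'=Ma-o(1/N)$. So (5) gives
$$H'-H=\frac{\sigma k^2/2+o(1)}{N^2}-\frac{\beta(k-1)+o(1)}N\sum_{j\in B}\chi(t_j).\tag{11}$$
The inequality $H\le\rho_0$ is equivalent to
$$\sum_{j\in B}\chi(t_j)\ge M\psi(a)=\frac{\sigma k^2/2+o(1)}N.\tag{12}$$

Suppose $\beta(k-1)>1$, and argue by contradiction as in Theorem 1. Case (a) of Proposition 3 gives a splitting with $\max_iC_i\le\rho_0$. Case (b1) cannot occur, because $\phi$ can pop and $\rho_0>\phi(0)$. In case (b2), (11) and (12) give $H'<H$, so again $\max_iC_i\le\rho_0$. Hence (1) holds for all large $N$.

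Suppose $\beta(k-1)<1$. Take $\mathbf q^{\rm true}=(\varepsilon,1-\varepsilon)$ and $\mathbf h=(0,1)$, and let $N$ be large. If scenario 1 is observed fewer than $k$ times, it can be suppressed. If it is observed exactly $k$ times, its least feasible probability is $k\tau_N/N$, where $\tau_N\in(0,1)$ solves
$$k\phi(\tau_N)+M\psi\big(k(1-\tau_N)/M\big)=\rho_0 .$$
Note that $\tau_N\to0$. As $\varepsilon\to0$,
$$\mathbb EU_N=1-\binom{N-1}{k-1}\tau_N\,\varepsilon^k+O(\varepsilon^{k+1}).\tag{13}$$
So a valuable $N$th observation requires $\tau_{N-1}\le\frac{N-1}{N-k}\tau_N=(1+x)\tau_N$.

Now take $t_j=\tau_N$ for all $j\in B$. Then $H=\rho_0$, so (12) holds with equality, and (11) gives $H'>\rho_0$ for large $N$. But $H'$ is the divergence, at sample size $N-1$, of giving each of the $k$ observations the weight $(1+x)\tau_N<1$. Hence $\tau_{N-1}>(1+x)\tau_N$, and the $N$th observation is not valuable. □

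*Proof of Corollary 1.* For the Hellinger distance, $\phi(0)=\bar s=1$ and $\beta=\frac12$. So only $\rho_0=k=3$ remains.

Put $q=3/N$. This is both the radius and the nominal probability of a scenario observed three times. Its least feasible probability $p<q$ solves
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=1-q/2 .$$
The angle-difference formula gives
$$\sqrt p=\sqrt q\,\Big(1-\frac q2-\sqrt{(1-q)(1-q/4)}\Big)=\frac{q^{3/2}}{4\big(1-q/2+\sqrt{(1-q)(1-q/4)}\big)} .$$
Thus $p=\frac{q^3}{64}\big(1+\frac98q+O(q^2)\big)$, and
$$\binom{N-1}2\tau_N=\binom N3p=\frac9{128}\Big(1+\frac3{8N}+O(N^{-2})\Big).$$
This expression is analytic in $1/N$ near zero, so it is strictly decreasing for large $N$. By (13), only finitely many observations are valuable. □
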